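# BUNDLE-BASED DECOMPOSITION: EXACT CONDITIONS AND RATES FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that the points accepted by the stopping test of bundle-based decomposition approach the solution set as the tolerances shrink, provided that a Slater condition holds and the level sets are bounded. We assume only that a saddle point exists and that the subproblems are solvable on the relative interior of the dual domain. We give necessary and sufficient conditions for this convergence, and we determine the worst-case primal and dual errors within absolute constant factors whenever the dual error is small. For several classes of blocks, including scalar and piecewise linear-quadratic ones, a saddle point alone is enough. For strictly convex semialgebraic blocks, under Robinson's hypotheses and for a generic right-hand side, the worst-case primal error has the order of the tolerance, although the dual error has the order of its square root.

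**Keywords:** Decomposition, bundle method, primal recovery, error bounds, constraint qualifications.

**AMS subject classification:** 90C25, 90C31.

## 1. Introduction.

Bundle-based decomposition (BBD) [15] applies to the problem

$$\text{minimize } f(x):=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax:=\sum_{i=1}^n A_ix_i=a, \tag{1.1}$$

in which each $f_i$ is a closed proper convex function on $\mathbb R^{n_i}$, each $A_i$ is linear, and $a\in\mathbb R^m$. The method prices the linking constraint, adjusts the prices by a bundle algorithm, and averages the resulting block solutions. It is called *convergent* if every pair passing its stopping test is close to a primal-dual solution once the tolerances are small. Robinson [16, Th. 4.1] proved convergence under two hypotheses:

- (R1) $a\in\operatorname{int}A(\operatorname{dom}f)$.
- (R2) The sets $\{x\mid Ax=a,\ f(x)\le\gamma\}$ are bounded.

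These strengthen the assumptions under which the method was derived:

$$a\in A(\operatorname{ri}\operatorname{dom}f),\qquad \operatorname{im}A^*\cap\operatorname{ri}\operatorname{dom}f^*\ne\emptyset. \tag{1.2}$$

Here we replace (R1) and (R2) by conditions that are necessary as well as sufficient, and we measure the speed of convergence. Robinson's proof passes from the stopping test to the $\epsilon$-first-order conditions. That step discards the fact that the points being averaged solve their subproblems exactly. We retain this fact, which affects both the criterion and the rate.

Medhi [13] obtained *a posteriori* error estimates for BBD. Kiwiel [9] and Feltenmark and Kiwiel [7] proved primal and dual convergence results for the iterates of particular proximal bundle algorithms. Our results, like Robinson's, concern all points that pass the test. The dual half of our criterion is the known property that maximizing sequences approach the solution set; see Zălinescu [19, §3.10] for its growth and conjugate forms, and Auslender, Cominetti and Crouzeix [1] for its validity under a relative interior condition. For strongly convex problems, the usual bound on the primal distance is proportional to the square root of an objective gap; see, for example, Lu and Johansson [11, Th. 3.2].

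Section 2 restates the stopping test in terms of reduced costs. Section 3 contains the main result, Theorem 3.3. Assuming a saddle point and a solvability condition on the subproblems, it characterizes convergence and estimates the worst-case errors from both sides.

Section 4 gives conditions that can be checked on the blocks. It shows that (1.2) already suffices and that, given a saddle point, (1.2) need only be imposed on blocks lacking a certain polyhedral property. Section 5 works under (R1) and (R2). For problems with unique primal and dual solutions, it characterizes when the primal error is linear in the tolerance. It then shows that this happens for generic $a$ if the blocks are strictly convex and semialgebraic, or more generally definable.

## 2. The BBD method and reduced costs.

We use Euclidean norms and the terminology of [17]; $\sigma_C$ and $I_C$ are the support and indicator functions of $C$. Put

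$$g(p):=\langle p,a\rangle-f^*(A^*p),\qquad v(u):=\inf\{f(x)\mid Ax=u\},$$

so that $v^*=f^*\circ A^*$. A *saddle point* is a pair $(\bar x,\bar p)$ with $A\bar x=a$ and $A^*\bar p\in\partial f(\bar x)$. **We assume throughout that one exists.** This is automatic under (1.2) [17, Cor. 31.2.1]. The saddle points form a product $X\times P$, where $X$ is the solution set of (1.1) and $P=\partial v(a)$ is the set of maximizers of $g$. The convex function $G:=v(a)-g$ is nonnegative and vanishes exactly on $P$.

For $p\in\operatorname{dom}g$ define the *reduced cost*

$$r_p(x):=f(x)+f^*(A^*p)-\langle A^*p,x\rangle=f(x)-\langle p,Ax-a\rangle-g(p)\ge0 .$$

The zeros of $r_p$ are the solutions of the decentralized subproblems at the price $p$; we call them *proposals*. Let $\Omega$ be the set of prices at which a proposal exists, and $Z$ the set of all proposals at all prices. For $\bar x\in X$ we have $r_p(\bar x)=G(p)$, so $X\subset Z$ and $P\subset\Omega$.

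The stopping test [16, (2.5)–(2.10)] involves prices $p_1,\dots,p_k$, corresponding proposals $x^1,\dots,x^k$, and weights $\lambda_j\ge0$ with sum 1. With

$$d_j:=a-Ax^j,\qquad \epsilon_j:=g(p_j)-g(p_k)-\langle p_j-p_k,d_j\rangle,$$

it requires $\|\sum\lambda_jd_j\|\le\delta$ and $\sum\lambda_j\epsilon_j\le\epsilon$. The method then returns $\hat x=\sum\lambda_jx^j$ and $\hat p=p_k$.

We call a pair that can arise in this way with $\delta=\epsilon=\tau>0$ a *$\tau$-output*. The worst-case errors are

$$e_X(\tau):=\sup\operatorname{dist}(\hat x,X),\qquad e_P(\tau):=\sup\operatorname{dist}(\hat p,P),$$

the suprema being taken over all $\tau$-outputs. Convergence in the sense of [16] means that both tend to 0 as $\tau\downarrow0$.

**PROPOSITION 2.1.** *A pair $(\hat x,\hat p)$ is a $\tau$-output if and only if $\hat p\in\Omega$ and $\hat x$ is a convex combination $\sum\lambda_jx^j$ of proposals with*

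$$\sum\lambda_jr_{\hat p}(x^j)\le\tau,\qquad\|A\hat x-a\|\le\tau .$$

PROOF: Since $g(p_j)=f(x^j)+\langle p_j,d_j\rangle$, we have $\epsilon_j=r_{p_k}(x^j)$. Also $\sum\lambda_jd_j=a-A\hat x$. This proves necessity. For sufficiency, append $\hat p$ and one of its proposals to the list, with weight zero. ■

Call $(x,p)$ *$\tau$-stationary* if $r_p(x)\le\tau$ and $\|Ax-a\|\le\tau$. These are the perturbed $\epsilon$-first-order conditions of [16]. Every $\tau$-output is $\tau$-stationary because $r_{\hat p}$ is convex, but the converse is false.

For $\bar p\in P$, $p\in\operatorname{dom}g$ and $x\in\operatorname{dom}f$, subtraction gives the identity

$$r_{\bar p}(x)+G(p)=r_p(x)+\langle p-\bar p,Ax-a\rangle. \tag{2.1}$$

Our lower bound for the dual error will also use the solvability condition

$$\operatorname{ri}\operatorname{dom}g\subset\Omega. \tag{2.2}$$

It follows from the second condition in (1.2) [17, Ths. 6.7, 23.4], and hence from (R2).

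## 3. Exact conditions and worst-case errors.

For a nonempty closed convex set $C$ let $W_C:=\{w\mid\|w\|\le1,\ \sigma_C(w)<\infty\}$. Recall that

$$\operatorname{dist}(z,C)=\sup_{w\in W_C}\{\langle w,z\rangle-\sigma_C(w)\}.$$

For $t>0$ define

$$\alpha(t):=\sup_{p\in\operatorname{dom}g}\{\operatorname{dist}(p,P)-tG(p)\},$$

$$\beta(t):=\sup_{\bar p\in P,\ w\in W_X}\ \inf_{\|q\|\le t}\ \sup_{x\in Z}\ \{\langle w,x\rangle-\sigma_X(w)-\langle q,Ax-a\rangle-t\,r_{\bar p}(x)\}.$$

Both functions are nonincreasing, with values in $[0,\infty]$. Inserting the distance formula in $\alpha$ and exchanging the suprema gives

$$\alpha(t)=\sup_{w\in W_P}\big\{t\,[v^{**}(a+w/t)-v(a)]-\sigma_P(w)\big\}. \tag{3.1}$$

Thus $\alpha$ is the uniform error in predicting marginal values from multipliers. The function $\beta$ measures how far a single proposal can violate a supporting inequality of $X$, after allowance for its reduced cost and a linear correction for its infeasibility. Neither function involves bundles, weights or tolerances.

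**PROPOSITION 3.1.**

(a) *If $t\tau\le\frac12$, every $\tau$-stationary pair $(x,p)$ satisfies $\operatorname{dist}(p,P)\le2(\alpha(t)+t\tau)$.*

(b) *If $s,c>0$ and $G(p)\ge c$ whenever $\operatorname{dist}(p,P)=s$, then $\alpha(s/c)\le s$. Consequently $\alpha(t)\to0$ as $t\to\infty$ if and only if $G(p^\nu)\to0$ implies $\operatorname{dist}(p^\nu,P)\to0$.*

(c) *If (2.2) holds and $e_P(\tau)<s$, then $\alpha(s/\tau)\le s$.*

PROOF: Write $D=\operatorname{dist}(p,P)$, and let $\bar p$ be the projection of $p$ on $P$.

(a) By (2.1), $G(p)\le\tau(1+D)$. Hence $D\le\alpha(t)+tG(p)\le\alpha(t)+t\tau+D/2$.

(b) If $D\le s$, then $D-(s/c)G(p)\le s$. If $D>s$, the point $\bar p+(s/D)(p-\bar p)$ is at distance $s$ from $P$. Convexity then gives $G(p)\ge cD/s$, so $D-(s/c)G(p)\le0$. This proves the first assertion.

If maximizing sequences approach $P$, a suitable $c$ exists for each $s$, so $\alpha(t)\to0$. The converse follows from $D\le\alpha(t)+tG(p)$.

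(c) Suppose that $D=s$ and $G(p)<\tau$. Moving $p$ slightly toward a point of $\operatorname{ri}\operatorname{dom}g$ yields $p'\in\Omega$ with $G(p')<\tau$ and $\operatorname{dist}(p',P)>e_P(\tau)$. For $\bar x\in X$ the pair $(\bar x,p')$ is a $\tau$-output by Proposition 2.1, a contradiction. So (b) applies with $c=\tau$. ■

**PROPOSITION 3.2.**

(a) *For all $t,\tau>0$, $\ e_X(\tau)\le\beta(t)+t\tau(2+e_P(\tau))$.*

(b) *If $e_X(\tau)<s$, then $\beta(s/\tau)\le s$.*

PROOF: For $w\in W_X$ write $\ell(x):=\langle w,x\rangle-\sigma_X(w)$.

(a) Let $(\hat x,\hat p)$ be a $\tau$-output, and let $\bar p$ be the projection of $\hat p$ on $P$. Averaging (2.1) over the proposals gives

$$\sum\lambda_jr_{\bar p}(x^j)\le\tau(1+e_P(\tau)).$$

Given $s>\beta(t)$, choose $q$ with $\|q\|\le t$ such that

$$\ell(x)\le s+\langle q,Ax-a\rangle+t\,r_{\bar p}(x)\qquad(x\in Z). \tag{3.2}$$

Averaging (3.2) gives $\ell(\hat x)\le s+t\tau(2+e_P(\tau))$. Now take the supremum over $w$ and let $s\downarrow\beta(t)$.

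(b) Fix $\bar p\in P$ and $w\in W_X$, and put $t=s/\tau$. For an arbitrary convex combination $y=\sum\lambda_jx^j$ of proposals, set

$$\rho:=\sum\lambda_jr_{\bar p}(x^j),\qquad M:=\max\{\rho,\|Ay-a\|\}.$$

If $M\le\tau$, then $(y,\bar p)$ is a $\tau$-output, so $\ell(y)\le s$.

If $M>\tau$, put $\theta=\tau/M$. For every $\bar x\in X$, the pair $(\theta y+(1-\theta)\bar x,\bar p)$ is a $\tau$-output. Hence $\theta\ell(y)+(1-\theta)\ell(\bar x)\le s$. Since $\sup_X\ell=0$, we obtain $\ell(y)\le s/\theta=tM$.

In both cases,

$$\ell(y)-t\rho-t\|Ay-a\|\le s. \tag{3.3}$$

Let $H$ be the closed convex hull of the points $(\ell(x)-t\,r_{\bar p}(x),\,Ax-a)$, $x\in Z$. By (3.3) and continuity,

$$\sup_{(h,u)\in H}\ \min_{\|q\|\le t}\ \{h-\langle q,u\rangle\}\le s.$$

The function in braces is affine in each argument, and the ball is compact. The minimax theorem [17, Cor. 37.3.2] therefore allows us to exchange the two operations. As $\bar p$ and $w$ were arbitrary, $\beta(t)\le s$. ■

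To combine these estimates, put

$$\kappa_P(\tau):=\inf_{t>0}\{\alpha(t)+t\tau\},\qquad\kappa_X(\tau):=\inf_{t>0}\{\beta(t)+t\tau\}.$$

Expressions of this form are familiar from the theory of $K$-functionals [4].

**THEOREM 3.3.** *Suppose that (1.1) has a saddle point and that (2.2) holds. Then for every $\tau>0$,*

$$e_P(\tau)\ge\tfrac12\kappa_P(\tau),\qquad e_X(\tau)\ge\tfrac12\kappa_X(\tau). \tag{3.4}$$

*Whenever $\kappa_P(\tau)<\frac12$, in particular whenever $e_P(\tau)<\frac14$, one also has*

$$e_P(\tau)\le2\kappa_P(\tau),\qquad e_X(\tau)\le3\kappa_X(\tau). \tag{3.5}$$

*The BBD method is convergent if and only if*

$$\lim_{t\to\infty}\alpha(t)=\lim_{t\to\infty}\beta(t)=0. \tag{3.6}$$

*The sufficiency of (3.6) does not require (2.2).*

PROOF: If $s>e_P(\tau)$, Proposition 3.1(c) gives $\kappa_P(\tau)\le\alpha(s/\tau)+s\le2s$. Proposition 3.2(b) treats $\kappa_X$ in the same way. This proves (3.4).

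If $\kappa_P(\tau)<\frac12$, the infimum defining it may be restricted to $t\tau<\frac12$. Proposition 3.1(a) then gives $e_P(\tau)\le2\kappa_P(\tau)<1$, and Proposition 3.2(a) gives the rest of (3.5). This part does not use (2.2).

Finally, as $\tau\downarrow0$ we have $\kappa_P(\tau)\to\inf\alpha$ and $\kappa_X(\tau)\to\inf\beta$. The characterization now follows from (3.4) and (3.5). ■

The condition on $\beta$ does not follow from the condition on $\alpha$, even under (R2). Take

$$f(x)=x_3+I_C(x),\qquad C=\{x\mid x_2,x_3\ge0,\ x_2x_3\ge x_1^2\},\qquad Ax=(x_1,x_2),\qquad a=0.$$

Then $X=\{0\}$, and $g$ vanishes on its domain, so $\alpha\equiv0$. However, for each $s>0$ the point $(s,s^2,1)$ is a proposal at the price $(2/s,-1/s^2)$. Letting $s\downarrow0$ shows that $e_X(\tau)\ge1$ for all $\tau$.

On the other hand, (3.6) is strictly weaker than the semicontinuity of the $\epsilon$-first-order conditions established in [16]. Let $f$ be the closure of $x_1^2/2+x_2^2/x_3$ on $x_3>0$, with the constraint $x_1=0$. The proposals are the points $(p,0,x_3)$ with $x_3\ge0$. Thus $\alpha(t)=1/(2t)$, and the choice $q=w_1$ gives $\beta(1)=0$, so BBD is convergent. Yet the pair $((0,1,1/\tau),0)$ is $\tau$-stationary, and its primal part is at distance 1 from $X$.

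## 4. Application: conditions on the individual blocks.

Say that a sequence is *captured in* a set $C$ if, along some subsequence, its distance to some nonempty polyhedron contained in $C$ tends to zero. Let $\varphi$ be closed proper convex, with $\partial\varphi(z)\ne\emptyset$. We call $\varphi$ *polyhedrally stable at $z$* if every sequence $y^\nu\in\partial_{\epsilon_\nu}\varphi(z)$ with $\epsilon_\nu\to0$ is captured in $\partial\varphi(z)$. Related asymptotic notions are studied in [2].

We shall use the following consequence of Hoffman's bound [8].

**(H)** *If $T$ is linear, $Q$ is a nonempty polyhedron and $\operatorname{dist}(Tz^\nu,Q)\to0$, then $T^{-1}Q$ is nonempty and $\operatorname{dist}(z^\nu,T^{-1}Q)\to0$.*

Nonemptiness holds because $Q-\operatorname{im}T$ is closed.

**LEMMA 4.1.** *Let $y^\nu\in\partial_{\epsilon_\nu}\varphi(z)$ with $\epsilon_\nu\to0$. If $\varphi^*(y^\nu)-\langle y^\nu,z^0\rangle$ is bounded above for some $z^0\in\operatorname{ri}\operatorname{dom}\varphi$, then $(y^\nu)$ is captured in $\partial\varphi(z)$.*

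PROOF: Let $V$ be the subspace parallel to the affine hull of $\operatorname{dom}\varphi$, and let $b^\nu$ be the projection of $y^\nu$ on $V$. For $z'\in\operatorname{dom}\varphi$, the function $\varphi^*-\langle\cdot,z'\rangle$ is invariant under translations in $V^\perp$.

Choose $\rho>0$ and $M$ so that $\varphi\le M$ on the ball of radius $\rho$ about $z^0$ in $z^0+V$. Then $\varphi^*(y^\nu)-\langle y^\nu,z^0\rangle\ge\rho\|b^\nu\|-M$, so $(b^\nu)$ is bounded. As $b^\nu\in\partial_{\epsilon_\nu}\varphi(z)$, lower semicontinuity of $\varphi^*$ places any cluster point $b$ in $\partial\varphi(z)$. The required polyhedron is $b+V^\perp$. ■

**PROPOSITION 4.2.** *A closed proper convex function $\varphi$ is polyhedrally stable at $z\in\operatorname{dom}\partial\varphi$ in each of the following cases:*

(a) *$z\in\operatorname{ri}\operatorname{dom}\varphi$;*

(b) *$\varphi$ is a function of one real variable;*

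(c) *$\varphi$ is piecewise linear-quadratic;*

(d) *$\varphi=\psi+\pi$, with $\psi$ finite convex and $\pi$ polyhedral convex;*

(e) *$\varphi^*=\psi\circ B+\pi$, with $B$ linear, $\psi$ finite and strictly convex, and $\pi$ polyhedral convex.*

PROOF: Let $y^\nu\in\partial_{\epsilon_\nu}\varphi(z)$ with $\epsilon_\nu\to0$.

(a) Apply Lemma 4.1 with $z^0=z$.

(b) The convex function $\varphi(z)+\varphi^*(y)-zy$ is nonnegative and vanishes exactly on the closed interval $\partial\varphi(z)$. It is monotone on each side of that interval, so $\operatorname{dist}(y^\nu,\partial\varphi(z))\to0$.

(c) The set $\partial\varphi(z)$ is a polyhedron, and the graph of $\partial\varphi$ is a finite union of polyhedra [18, Props. 10.21, 12.30]. By [14], there is $c$ such that, for $z'$ near $z$, every point of $\partial\varphi(z')$ lies within $c\|z'-z\|$ of $\partial\varphi(z)$. By the Brøndsted–Rockafellar theorem [3], $y^\nu$ is within $\sqrt{\epsilon_\nu}$ of $\partial\varphi(z^\nu)$ for some $z^\nu$ with $\|z^\nu-z\|\le\sqrt{\epsilon_\nu}$. Hence $\operatorname{dist}(y^\nu,\partial\varphi(z))\to0$.

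(d) Since $\varphi^*$ is the exact infimal convolution of $\psi^*$ and $\pi^*$ [17, Th. 16.4], $y^\nu$ is the sum of an element of $\partial_{\epsilon_\nu}\psi(z)$ and an element of $\partial_{\epsilon_\nu}\pi(z)$. Apply (a) and (c) successively and add the two polyhedra.

(e) This argument follows Luo and Tseng [12]. Choose $\bar y\in\partial\varphi(z)$, and write $z=B^*b+c$ with $b\in\partial\psi(B\bar y)$ and $c\in\partial\pi(\bar y)$. Then $\varphi(z)+\varphi^*(y)-\langle y,z\rangle$ equals

$$[\psi(By)-\psi(B\bar y)-\langle b,By-B\bar y\rangle]+[\pi(y)-\pi(\bar y)-\langle c,y-\bar y\rangle].$$

Both brackets are nonnegative, so both tend to zero along $(y^\nu)$. Strict convexity gives $By^\nu\to B\bar y$. Part (c), applied to $\pi^*$, gives $\operatorname{dist}(y^\nu,\partial\pi^*(c))\to0$. By (H), $y^\nu$ approaches the polyhedron $\{y\in\partial\pi^*(c)\mid By=B\bar y\}$. Both brackets vanish on this polyhedron, so it lies in $\partial\varphi(z)$. ■

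**THEOREM 4.3.** *Let $(\bar x,\bar p)$ be a saddle point of (1.1). Assume the following:*

(i) *There is $x^0\in\operatorname{dom}f$ with $Ax^0=a$ such that, for each $i$, either $x_i^0\in\operatorname{ri}\operatorname{dom}f_i$ or $f_i$ is polyhedrally stable at $\bar x_i$.*

(ii) *There is $p^0\in\operatorname{dom}g$ such that, for each $i$, either $A_i^*p^0\in\operatorname{ri}\operatorname{dom}f_i^*$ or $f_i^*$ is polyhedrally stable at $A_i^*\bar p$.*

*If $(x^\nu,p^\nu)$ is $\tau_\nu$-stationary and $\tau_\nu\to0$, then*

$$\operatorname{dist}(x^\nu,X)\to0,\quad\operatorname{dist}(p^\nu,P)\to0,\quad f(x^\nu)\to v(a),\quad g(p^\nu)\to v(a).$$

*In particular, BBD is convergent.*

PROOF: We pass to subsequences freely. This is legitimate because each argument applies to every subsequence of the original sequence.

*Step 1: any sequence with $G(p^\nu)\to0$ is captured in $P$.* The reduced cost $r_p(x)$ is the sum of the nonnegative terms

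$$f_i(x_i)+f_i^*(A_i^*p)-\langle A_i^*p,x_i\rangle.$$

Since $r_{p^\nu}(\bar x)=G(p^\nu)$, we have $A_i^*p^\nu\in\partial_{G(p^\nu)}f_i(\bar x_i)$. Since $r_{p^\nu}(x^0)=f(x^0)-g(p^\nu)$ is bounded, each $f_i^*(A_i^*p^\nu)-\langle A_i^*p^\nu,x_i^0\rangle$ is bounded above.

By (i) and Lemma 4.1, applied to the blocks in turn, a subsequence of $(A^*p^\nu)$ approaches a polyhedron $Q\subset\partial f(\bar x)$. By (H), the corresponding $p^\nu$ approach the polyhedron $(A^*)^{-1}Q$, which lies in $P$.

It follows from Proposition 3.1(b) that $\alpha(t)\to0$. For the pairs in the theorem, Proposition 3.1(a) now gives $\operatorname{dist}(p^\nu,P)\to0$, and (2.1) gives $G(p^\nu)\to0$.

*Step 2: $f(x^\nu)\to v(a)$.* By Step 1 we may assume that $\|p^\nu-\tilde p^\nu\|\to0$, where the $\tilde p^\nu$ lie in a fixed polyhedron $\Pi\subset P$. Then $r_{\tilde p^\nu}(x^\nu)\to0$ by (2.1).

Write $\tilde p^\nu=b^\nu+c^\nu$, with $(b^\nu)$ bounded in $\Pi$ and $c^\nu$ in the recession cone of $\Pi$. For all $\theta\ge0$,

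$$0\le r_{b^\nu+\theta c^\nu}(x^\nu)=r_{b^\nu}(x^\nu)-\theta\langle c^\nu,Ax^\nu-a\rangle .$$

Therefore $\langle c^\nu,Ax^\nu-a\rangle\le0$, and taking $\theta=1$ gives $0\le r_{b^\nu}(x^\nu)\le r_{\tilde p^\nu}(x^\nu)\to0$. Since $(b^\nu)$ is bounded,

$$f(x^\nu)-v(a)=r_{b^\nu}(x^\nu)+\langle b^\nu,Ax^\nu-a\rangle\to0 .$$

*Step 3: under (ii), the relations $Ax^\nu\to a$ and $f(x^\nu)\to v(a)$ imply $\operatorname{dist}(x^\nu,X)\to0$.* These relations show that $\epsilon_\nu:=r_{\bar p}(x^\nu)\to0$ and that $r_{p^0}(x^\nu)$ is bounded. Thus $x_i^\nu\in\partial_{\epsilon_\nu}f_i^*(A_i^*\bar p)$, and each $f_i(x_i^\nu)-\langle A_i^*p^0,x_i^\nu\rangle$ is bounded above.

By (ii) and Lemma 4.1, a subsequence of $(x^\nu)$ approaches a polyhedron $Q'\subset\partial f^*(A^*\bar p)$. By (H), with $Tx=(x,Ax)$, it approaches $\{x\in Q'\mid Ax=a\}$, which is a subset of $X$. ■

**COROLLARY 4.4.** *The conclusions of Theorem 4.3 hold under (1.2). They also hold, with no assumption on $A$ and $a$ except the existence of a saddle point, if each $f_i$ is of one of the following types:*

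1. *a function of one real variable;*
2. *piecewise linear-quadratic;*
3. *of the form $\psi\circ B+\pi$ in Proposition 4.2(e), which includes any real-analytic convex function on $\mathbb R^{n_i}$ plus the indicator of a polyhedron;*
4. *a finite convex function plus the indicator of a polytope;*
5. *essentially smooth, with essentially smooth conjugate.*

PROOF: Under (1.2), the relative interior alternatives hold for every block.

For the second assertion take $x^0=\bar x$ and $p^0=\bar p$, and apply Proposition 4.2 to $f_i$ and $f_i^*$. Types 1 and 2 are preserved by conjugation [18, Th. 11.14], so (b) and (c) apply. For type 3 use (d) and (e). For type 4 use (d) and (a), since $f_i^*$ is finite. For type 5 use (a) and [17, Th. 26.1].

It remains to check the claim about analytic functions. If a real-analytic convex function is affine on a segment, it is affine on the whole line, whose direction then belongs to its lineality space [17, Th. 8.8]. Splitting off that space represents the function as a linear function plus a strictly convex function of a projection. ■

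The first assertion contains Robinson's theorem. The second allows both $X$ and $P$ to be unbounded. For bounded blocks with finite costs, the polyhedrality required in type 4 is also necessary, as we show next. The geometric step is a special case of a theorem of Klee [10].

**PROPOSITION 4.5.** *Let $f_i=h_i+I_{C_i}$, with $h_i$ finite convex and $C_i$ nonempty, compact and convex. Then BBD is convergent for every $(A,a)$ admitting a saddle point if and only if every $C_i$ is a polytope.*

PROOF: Sufficiency is in Corollary 4.4. For necessity let $C=\prod C_i$, take $A$ to be the identity, and let $a\in C$. Then $v=f$, the set $P=\partial f(a)$ is nonempty, and (2.2) holds. By Theorem 3.3, $\alpha(t)<\infty$ for some $t$.

If $y\in C$ and $y\ne a$, then $\sigma_P(y-a)\le f(y)-f(a)<\infty$. So (3.1) forces

$$a+\frac{y-a}{t\|y-a\|}\in C .$$

Hence no point of $C$ with $0<\|y-a\|<1/t$ is extreme. Each $a\in C$ thus has a neighborhood containing at most one extreme point. By compactness, $C$ has finitely many extreme points, so $C$ and its factors are polytopes. ■

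If convergence of the cost is also required, then under (R2) the Slater condition has an exact replacement that refers only to the value function.

**COROLLARY 4.6.** *Suppose that (1.1) has a saddle point and that the second condition in (1.2) holds. The following are equivalent:*

(i) *BBD is convergent, and $f(\hat x)\to v(a)$ uniformly over $\tau$-outputs as $\tau\downarrow0$.*

(ii) *At $a$, the function $v$ is continuous relative to $\operatorname{dom}v$ and $\partial v$ is Hausdorff upper semicontinuous.*

PROOF: By [17, Th. 16.3], $v$ is closed and proper, and its defining infimum is attained on $\operatorname{dom}v$. For $x\in\operatorname{dom}f$ and $u=Ax$,

$$r_p(x)=[f(x)-v(u)]+[v(u)+v^*(p)-\langle p,u\rangle], \tag{4.1}$$

and both brackets are nonnegative.

Assume (i). If $p\in\partial v(u)$ and $x$ attains $v(u)$, then $r_p(x)=0$. So $(x,p)$ is a $\tau$-output for every $\tau>\|u-a\|$. This gives the semicontinuity of $\partial v$, and shows that $v(u)\to v(a)$ as $u\to a$ in $\operatorname{ri}\operatorname{dom}v$. The limit extends to $\operatorname{dom}v$ by [17, Th. 7.5].

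Assume (ii), and let $(x,p)$ be $\tau$-stationary. By (4.1), $0\le f(x)-v(Ax)\le\tau$ and $p\in\partial_\tau v(Ax)$. The first relation gives $f(x)\to v(a)$ as $\tau\downarrow0$. By the second relation and [3], $p$ is within $\sqrt\tau$ of $\partial v(u')$ for some $u'$ with $\|u'-a\|\le\tau+\sqrt\tau$. Hence $\operatorname{dist}(p,P)\to0$. Step 3 in the proof of Theorem 4.3 gives $\operatorname{dist}(x,X)\to0$. ■

## 5. Application: primal errors linear in the tolerance.

In this section (R1) and (R2) hold. The method is then convergent, so (3.4) and (3.5) apply for small $\tau$. For each $u\in U:=\operatorname{int}A(\operatorname{dom}f)$, the value $v(u)$ is attained and $\partial v(u)\ne\emptyset$. By (4.1), any $x$ attaining $v(u)$ is a proposal at each $p\in\partial v(u)$, and for $\bar p\in P$ it satisfies

$$r_{\bar p}(x)=v(u)-v(a)-\langle\bar p,u-a\rangle. \tag{5.1}$$

The improvement below arises because averaging cancels the first-order part of the error in the proposals. The same mechanism underlies quantitative Korovkin theorems [4].

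**PROPOSITION 5.1.** *Assume (R1) and (R2), and let $X=\{\bar x\}$ and $P=\{\bar p\}$. Then $e_X(\tau)=O(\tau)$ as $\tau\downarrow0$ if and only if there are a matrix $K$ and a constant $c$ such that*

$$\|x-\bar x-K(Ax-a)\|\le c\,r_{\bar p}(x)\qquad(x\in Z). \tag{5.2}$$

PROOF: If (5.2) holds, the choice $q=K^*w$ shows that $\beta(t)=0$ for $t>\max\{c,\|K\|\}$. Then (3.5) gives $e_X(\tau)\le3t\tau$ for small $\tau$.

Conversely, suppose that $e_X(\tau)<t\tau$ for all small $\tau$. Proposition 3.2(b) gives $\beta(t)\le t\tau$ for these $\tau$, so $\beta(t)=0$. The infimum over $q$ in the definition of $\beta$ is attained, by lower semicontinuity and compactness. Thus for each unit vector $w$ there is $q_w$ with

$$\langle w,x-\bar x\rangle\le\langle q_w,Ax-a\rangle+t\,r_{\bar p}(x)\qquad(x\in Z). \tag{5.3}$$

Add the inequalities for $w$ and $-w$, and let $x$ attain $v(u)$ for $u$ near $a$. Since $\partial v(a)$ is a singleton, $v$ is differentiable at $a$, and the right side of (5.1) is $o(\|u-a\|)$. We obtain

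$$\langle q_w+q_{-w},u-a\rangle\ge-o(\|u-a\|),$$

so $q_{-w}=-q_w$. Let the rows of $K$ be the vectors $q_w$ for the coordinate vectors $w$. Then (5.3) bounds each coordinate of $x-\bar x-K(Ax-a)$ in absolute value by $t\,r_{\bar p}(x)$. ■

In the next theorem, *definable* refers to a fixed o-minimal expansion of the real field [5]. Semialgebraic functions qualify, as do functions built from them using $\exp$ and $\log$. We use two standard facts. A definable map on an open subset of $\mathbb R^m$ is $C^2$ off a relatively closed definable set of dimension less than $m$. A definable subset of $\mathbb R^m$ with empty interior has dimension less than $m$. Genericity arguments of this kind appear in [6].

We write $\asymp$ for equality up to positive constant factors, which may depend on the problem.

**THEOREM 5.2.** *Let each $f_i$ be definable and strictly convex on its domain, and suppose that (R1) and (R2) hold for some right-hand side. Then there is a relatively closed definable set $\mathcal N\subset U$, of dimension less than $m$, such that for every $a\in U\setminus\mathcal N$,*

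$$e_X(\tau)\asymp\tau,\qquad e_P(\tau)\asymp\sqrt\tau\qquad(\tau\downarrow0).$$

PROOF: For a feasible problem, (R2) says that $f$ has no nonzero direction of recession in $\ker A$. Hence (R1) and (R2) hold for all $a\in U$. For $u\in U$ let $S(u)$ be the unique point attaining $v(u)$. The maps $S$ and $v$ are definable, and $v$ is strictly convex on $U$.

Choose a definable open set $U_1\subset U$ on which $S$ and $v$ are $C^2$, with $\dim(U\setminus U_1)<m$. The map $\nabla v$ is injective on $U_1$. By the constant rank theorem, the set where $\nabla^2v$ is singular therefore has empty interior. Let $\mathcal N$ be the union of that set and $U\setminus U_1$.

Fix $a\in U\setminus\mathcal N$, and put $\bar x=S(a)$, $\bar p=\nabla v(a)$ and $K=S'(a)$. We verify (5.2).

A proposal $x$ minimizes $f$ among points with the same image under $A$, so $x=S(Ax)$ if $Ax\in U$. Choose $\rho>0$ small. For proposals with $\|Ax-a\|\le\rho$, Taylor's theorem and (5.1) give positive constants $c_1,c_2$ with

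$$\|x-\bar x-K(Ax-a)\|\le c_1\|Ax-a\|^2,\qquad r_{\bar p}(x)\ge c_2\|Ax-a\|^2 .$$

All other proposals satisfy $\|x-\bar x\|\ge\rho/\|A\|$. The closed convex function $r_{\bar p}$ vanishes only at $\bar x$, by strict convexity, so it is bounded away from zero on the sphere of that radius about $\bar x$. Convexity then gives $r_{\bar p}(x)\ge c_3\|x-\bar x\|$ for these proposals, with $c_3>0$. The left side of (5.2) is at most $(1+\|K\|\|A\|)\|x-\bar x\|$. Thus (5.2) holds on all of $Z$, and $e_X(\tau)=O(\tau)$.

For the lower bound, take $\|u-a\|=\tau$ with $\tau$ small. The pair $(S(u),\nabla v(u))$ is a $\tau$-output, and $\|S(u)-\bar x\|\ge\tau/\|A\|$.

Finally, $\nabla v$ is a local diffeomorphism at $a$. Hence $\Omega$ contains a neighborhood of $\bar p$, and $v^*$ is $C^2$ there with positive definite Hessian. So $G(p)\asymp\|p-\bar p\|^2$ near $\bar p$. Proposition 3.1(b), with $s=\sqrt\tau$, gives $\kappa_P(\tau)=O(\sqrt\tau)$, and (3.5) gives the upper bound for $e_P$. The lower bound holds because $(\bar x,p)$ is a $\tau$-output whenever $p\in\Omega$ and $G(p)\le\tau$. ■

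This primal rate cannot be deduced from the $\epsilon$-first-order conditions. Indeed, suppose that $f$ is $C^2$ near $\bar x$ and that $z\in\ker A$ is a sufficiently short nonzero vector. Then $(\bar x+\sqrt\tau\,z,\bar p)$ is $\tau$-stationary for small $\tau$.

The theorem also applies to Dantzig–Wolfe decomposition with one set of weights for all blocks. There $A\hat x=a$, and $\sum\lambda_jr_{\hat p}(x^j)$ is the gap between the master objective and $g(\hat p)$. Under the hypotheses of Theorem 5.2, the distance to the solution is therefore at most a constant times that gap, once the gap is small.

Neither the exceptional set nor strict convexity can be omitted. In both examples below the constraint is $x_1+x_2=a$, we take $\hat p=0$, and $s>0$ is small.

- Let $f=\frac12\|x\|^2+I_{\mathbb R_+}(x_2)$ and $a=0$. Combine the proposals $(s,s)$ and $(-s,0)$ with weights $\frac13$ and $\frac23$. This gives the feasible point $(-s/3,s/3)$, with mean reduced cost $2s^2/3$.
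- Let $f=I_{[-1,1]}(x_1)+\frac12x_2^2$ and let $a\in(-1,1)$ be arbitrary. Combine the proposals $(1,s)$ and $(-1,0)$, giving the first the weight $\lambda=(1+a)/(2+s)$. The result is feasible and has mean reduced cost $\lambda s^2/2$. It lies at distance at least $\lambda s$ from the solution $(a,0)$.

In each case $e_X(\tau)$ is bounded below by a positive multiple of $\sqrt\tau$ for small $\tau$.

## References

[1] A. Auslender, R. Cominetti and J.-P. Crouzeix, "Convex functions with unbounded level sets and applications to duality theory", *SIAM J. Optim.* 3 (1993) 669–687.

[2] A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities* (Springer, New York, 2003).

[3] A. Brøndsted and R. T. Rockafellar, "On the subdifferentiability of convex functions", *Proc. Amer. Math. Soc.* 16 (1965) 605–611.

[4] R. A. DeVore and G. G. Lorentz, *Constructive Approximation* (Springer, Berlin, 1993).

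[5] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Math. J.* 84 (1996) 497–540.

[6] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization", *SIAM J. Optim.* 26 (2016) 513–534.

[7] S. Feltenmark and K. C. Kiwiel, "Dual applications of proximal bundle methods, including Lagrangian relaxation of nonconvex problems", *SIAM J. Optim.* 10 (2000) 697–721.

[8] A. J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards* 49 (1952) 263–265.

[9] K. C. Kiwiel, "Approximations in proximal bundle methods and decomposition of convex programs", *J. Optim. Theory Appl.* 84 (1995) 529–548.

[10] V. Klee, "Some characterizations of convex polyhedra", *Acta Math.* 102 (1959) 79–107.

[11] J. Lu and M. Johansson, "Convergence analysis of approximate primal solutions in dual first-order methods", arXiv:1502.06368 (2015).

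[12] Z.-Q. Luo and P. Tseng, "On the linear convergence of descent methods for convex essentially smooth minimization", *SIAM J. Control Optim.* 30 (1992) 408–425.

[13] D. Medhi, "Bundle-based decomposition for large-scale convex optimization: error estimate and application to block-angular linear programs", *Math. Programming* 66 (1994) 79–101.

[14] S. M. Robinson, "Some continuity properties of polyhedral multifunctions", *Math. Programming Study* 14 (1981) 206–214.

[15] S. M. Robinson, "Bundle-based decomposition: Description and preliminary results", in: A. Prékopa, J. Szelezsán and B. Strazicky, eds., *System Modelling and Optimization* (Springer, Berlin, 1986) pp. 751–756.

[16] S. M. Robinson, "Bundle-based decomposition: Conditions for convergence", IIASA Working Paper WP-87-80 (1987); *Ann. Inst. H. Poincaré Anal. Non Linéaire* S6 (1989) 435–447.

[17] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

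[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces* (World Scientific, Singapore, 2002).
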